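# Fair Regret in Online Fair Division: A Sharp Threshold and the Exact Exponential Rate in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how small the fair regret of online fair division can be when utilities are learned from item-agent features. Verma, Saha, Yokoo, and Low proved an $\tilde O(d\sqrt T)$ bound for the weighted Gini goodness function with weights $1,\rho,\rho^2,\ldots$. Their bound depends on neither $\rho$ nor the number of agents $N$. We show that the minimax regret depends sharply on both, for mean utilities in $[\ell,1]$ and smooth bounded noise. For every sufficiently large fixed $N$, it is $\Theta(d\log T)$ if $\rho\le\ell$ and $\Omega(\sqrt{dT})$ if $\rho>\ell$. In the second case, we prove the lower bound $e^{-o(N)}\min\{\rho^NT,\ q^N\sqrt{dT}\}$ for an explicit $q<1$, which equals $1-\ell-\ell/\rho$ when this is positive and the noise is small. Matching upper bounds show that the exponential rate is exact for horizons up to $e^{o(N^2)}$, apart from an additive $O(N+d)$.

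## 1 Introduction

A platform that assigns arriving users (items) to service providers (agents) must learn the value of each assignment while keeping the providers' earnings in balance. Verma et al. (2024) model this task as a contextual bandit. They score each allocation by a goodness function of the agents' cumulative utilities. The ***fair regret*** adds up, over all rounds, the amount by which the best allocation of the current item would have scored higher. For linear utilities and Gini weights $\rho^{k-1}$, their algorithm has fair regret $\tilde O(d\sqrt T)$.

This guarantee is the same as for an ordinary linear bandit, which is the case $\rho=1$. Yet their appendix reports that the measured regret grows with the number of agents when $\rho=1$ and falls when $\rho=0.85$. This leads to the following question: ***How much easier does fairness make the learning problem, and where does the improvement stop?*** Answering it involves three challenges.

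**① The learner controls its own benchmark.** Regret is measured at the cumulative utilities that the learner has produced, so a policy can steer toward states where no decision matters much. We show that a policy must either pay for such steering or repeatedly reach a state where it has to know the utilities.

**② No margin or diversity assumption is available.** Logarithmic regret in contextual bandits usually rests on assumptions about the contexts. We allow any item distribution. The noise stored in the cumulative utilities supplies the margin, and the rounds in which fairness dictates the allocation supply the exploration.

**③ The difficult states are exponentially rare.** An exact rate requires their probability under a learning policy, whose decisions couple all the agents. We dominate the law of the state by a product of renewal overshoot laws, losing an arbitrarily small amount in the exponent.

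Our contributions are as follows.

- **A sharp threshold.** For large fixed $N$, the exponent of $T$ in the bound of Verma et al. can be improved if and only if $\rho\le\ell$. The optimal regret is then $\Theta(d\log T)$ (Theorem 1).
- **The exact rate in the number of agents.** For $\rho>\ell$, the bound can still be improved by a factor exponential in $N$, and we determine the exponent (Theorem 2 and Corollary 1).
- **An algorithm without explicit exploration.** A greedy rule attains the $d\log T$ and $q^N\sqrt{dT}$ rates while keeping all cumulative utilities within $4$ of each other.

### 1.1 Related Work

**Online fair division.** The closest work is Verma et al. (2024), whose regret notion follows Sim et al. (2021). We know of no published lower bound for it when $0<\rho<1$. Procaccia et al. (2024) prove a $\tilde\Omega(T^{2/3})$ bound for welfare regret under envy-freeness constraints. Yang et al. (2026) obtain fast rates for greedy allocation with observed utilities and generalized-mean welfare. Busa-Fekete et al. (2017) optimize a Gini index of long-run averages. These three works use benchmarks that do not depend on the learner's past allocations.

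**Linear contextual bandits.** With $N\le d$ arms, the minimax regret is $\tilde\Theta(\sqrt{dT})$ for oblivious contexts (Chu et al., 2011) and $\tilde\Theta(N^{1/4}\sqrt{dT})$ for adaptive contexts (Jin, 2026). Our upper bounds show that these lower bounds do not transfer to fair regret.

**Logarithmic regret and greedy policies.** Goldenshluger and Zeevi (2013) obtain $\Theta(\log T)$ regret under a margin condition. Kannan et al. (2018) and Bastani et al. (2021) show that randomness in the contexts can replace exploration. We borrow both mechanisms, but derive them from the allocation dynamics. Our predictor is that of Vovk (2001) and Azoury and Warmuth (2001), with a leave-one-out analysis as in Forster and Warmuth (2002). The testing step in our lower bounds is Assouad's method (see Tsybakov, 2009).

## 2 Problem Setting

**Online fair division.** There are $N\ge2$ agents, and items $m_1,m_2,\ldots$ are drawn independently from an unknown distribution. In round $t$, the learner sees the item-agent features $x_{t,n}\in\mathbb R^d$ and *serves* one agent $n_t$ by giving it the item. It then observes $y_t=v_{t,n_t}+\xi_t$, where
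$$v_{t,n}=x_{t,n}^\top\theta^\star\in[\ell,1],\qquad 0<\ell<1 .$$

The noise variables are i.i.d., independent of the items, and have mean zero. Their density $\varphi$ is supported in $[-\sigma,\sigma]$ with $\sigma<\ell$, and $\sqrt\varphi$ is Lipschitz on $\mathbb R$. One example is $\varphi(z)=\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$. Put $s=\ell-\sigma$ and $B=\max\varphi$. Every observed utility lies in $[s,2]$.

**Allocation quality measure.** The *total* $U_{t,n}$ is the observed utility collected by agent $n$ before round $t$. The vector $U_t$ is the *state*, and $U_1=0$. For a state $u$ with sorted entries $u_{(1)}\le\cdots\le u_{(N)}$, the goodness is the weighted Gini function (Weymark, 1981)
$$\mathrm G(u)=\sum_{k=1}^N\rho^{k-1}u_{(k)},\qquad 0<\rho<1 .$$
The poorest agent has rank $1$, and the *spread* is $u_{(N)}-u_{(1)}$. The *gain* from giving utility $v$ to agent $n$ is $g_n(u,v)=\mathrm G(u+ve_n)-\mathrm G(u)$.

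**Performance measure.** The fair regret and its minimax value are
$$\mathfrak R_T=\sum_{t=1}^T\Big[\max_n g_n(U_t,v_{t,n})-g_{n_t}(U_t,v_{t,n_t})\Big],\qquad \mathfrak R_T^*=\inf_{\text{policies}}\ \sup_{\text{instances}}\mathbb E\,\mathfrak R_T .$$
The supremum is over item distributions, features, and $\theta^\star$. The learner knows $\rho,\ell,\varphi$. Our upper bounds need no norm constraints. Our hard instances have $\|x_{t,n}\|_2,\|\theta^\star\|_2\le\sqrt2$, so they satisfy the assumptions of Theorem 1 of Verma et al.

The positive constants $c,C,N_0$ depend only on $\rho,\ell,\varphi$ and on an accuracy parameter when one is present. The constants $c_N,C_N$ may also depend on $N$. None depends on $d$ or $T$.

## 3 Gains of the Goodness Function

Let $K_u(z)=\#\{n:u_n\le z\}$. An agent whose total rises through the level $z$ has rank $K_u(z)$ there, so
$$g_n(u,v)=\int_{u_n}^{u_n+v}\rho^{K_u(z)-1}\,dz. \tag{1}$$

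**Definition 1 (Forced and contested rounds).** An agent $n$ is a *contender* at $u$ if $g_n(u,1)$ is at least the gain of the poorest agent from utility $\ell$. A round is *forced* if its state has only one contender, and *contested* otherwise.

In a forced round, the poorest agent is optimal whatever the item is. Serving it costs nothing and gives a sample free of selection bias.

In a contested round, two gains can nearly tie in two ways.

1. At least one of the two agents would overtake somebody. The difference of the gains then varies with the noisy totals, so a near tie is unlikely.
2. Neither would overtake anybody. The gains are then $\rho^{k-1}v_i$ and $\rho^{k'-1}v_j$ for ranks $k<k'$, and small changes of the state do not break the tie.

In the second case, the richer agent can win only if its utility exceeds $\ell/\rho$, which requires $\rho>\ell$. Every agent above it must then be about $\ell+\ell/\rho$ or more ahead of the poorest. This motivates the constants
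$$b=\ell+\ell/\rho,\qquad q=\mathbb E\,(1+\xi-b)^+ . \tag{2}$$
The number $q\in[0,1)$ is the limiting probability that a random walk with steps $1+\xi$ overshoots a distant level by more than $b$. If $b\le1-\sigma$, then $q=1-\ell-\ell/\rho$.

## 4 Minimax Fair Regret

### 4.1 A Greedy Algorithm

The following algorithm acts greedily on its estimates, but never serves an agent that is far ahead of the poorest.

> **OFD-Cap.** *Input:* a window length $H=AN$, where the constant $A$ is fixed in Appendix B.1. In round $t$:
>
> 1. Set $k=\lfloor t/(24H)\rfloor$.
> 2. For each agent $n$, let $(x_i,y_i)_{i\le k}$ be the data from the first $k$ forced rounds in which it was served. If these were not all collected before round $t-2H$, set $\hat v_{t,n}=\ell$. Otherwise, with $x=x_{t,n}$ and $\dagger$ denoting the pseudoinverse, let $\hat v_{t,n}$ be the projection onto $[\ell,1]$ of
> $$x^\top\Big(xx^\top+\sum_{i\le k}x_ix_i^\top\Big)^{\dagger}\sum_{i\le k}x_iy_i .$$
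> 3. Call $n$ *eligible* if $U_{t,n}\le\min U_t+2$. Serve the eligible agent that maximizes $g_n(U_t,\hat v_{t,n})$, breaking ties toward the poorer agent.

Since observed utilities are at most $2$, the spread never exceeds $4$.

### 4.2 Dependence on the Horizon

**Theorem 1.** *Let $N\ge N_0$, $d\ge2$, and $T\ge C_Nd^4$.*

1. *If $\rho\le\ell$, then $c_N\,d\log T\le\mathfrak R_T^*\le C_N\,d\log T$, and OFD-Cap attains the upper bound.*
2. *If $\rho>\ell$, then $\mathfrak R_T^*\ge c_N\sqrt{dT}$.*

*Both lower bounds hold for every $N\ge2$.*

**Proof outline.** Forced rounds give mean squared estimation error at most $C_Nd/t$. After a common shift, the state has a bounded density. An estimation error $\Delta$ therefore costs at most $C_N\Delta^2$ through ties of the first kind, and ties of the second kind cost nothing when $\rho\le\ell$. For the lower bounds, most items have the same value for everybody, which compels a low-regret policy to serve the poorest agent almost always. The noise then carries the state to a prescribed near tie, where a rare test item arrives. The proof is in Appendix B.3.

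### 4.3 Dependence on the Number of Agents

**Theorem 2.** *Let $\rho>\ell$ and $\gamma>0$. There are $c,C,N_0$ such that, for $N\ge N_0$, $d\ge2$, and $\max\{d^2,N^5\}\le T\le e^{cN^2}$,*
$$e^{-\gamma N}\min\big\{\rho^NT,\ q^N\sqrt{dT}\big\}\ \le\ \mathfrak R_T^*\ \le\ \min\big\{\rho^{N-2}T,\ (q+\gamma)^N\sqrt{dT}+CN+d\big\}.$$
*OFD-Cap attains the second term of the upper bound. The lower bound does not need $T\le e^{cN^2}$.*

**Proof outline.** Under OFD-Cap, the totals behave almost like independent renewal processes. A costly tie of the second kind requires nearly all of them to jump over a common interval of length $b$, which has probability at most about $q^N$. The lower bound produces this event against any policy that keeps the spread moderate. A policy can avoid it by letting the spread grow, but then pays about $\rho^N$ per round. The proof is in Appendix B.4.

Letting $\gamma\to0$ gives the exact rate, with the convention $\log0=-\infty$.

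**Corollary 1.** *Fix $\rho>\ell$, $d\ge2$, and $\tau>0$, and let $T=\lceil e^{\tau N}\rceil$. Then*
$$\lim_{N\to\infty}\frac{\log(1+\mathfrak R_T^*)}{N}=\max\Big\{0,\ \min\Big\{\tau+\log\rho,\ \frac\tau2+\log q\Big\}\Big\}.$$

For example, $\rho=0.85$ and $\ell=0.17$ give $q=0.63$ for every admissible noise density.

## 5 Conclusion

For large populations, the $\sqrt T$ growth of fair regret is unavoidable exactly when the weight ratio $\rho$ exceeds the smallest mean utility $\ell$. Even then, the regret falls exponentially with the number of agents, at a rate set by $\rho$ and a renewal overshoot probability. We have not optimized the constants or $N_0$. The optimal regret for small populations when $\rho\le\ell$ remains open, as does the dependence on $N$ beyond horizon $e^{cN^2}$.

## Appendix A: Auxiliary Observations

Let $\mathcal F_t$ be the history before item $m_t$ arrives, including the learner's random seed. Write $g_{(j)}$ for the gain of the agent of rank $j$, and put $W(u)=\rho^{K_u(u_{(1)}+\ell)-1}$.

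**Lemma 1.** *For every state $u$:*

*(a) On $[\ell,1]$, each $g_n(u,\cdot)$ is increasing, at most $1$, and $W(u)$-Lipschitz.*

*(b) For $v>0$, we have $g_{(j)}(u,v)-g_{(j+1)}(u,v)\ge(1-\rho)\rho^{j-1}\min\{u_{(j+1)}-u_{(j)},v\}$.*

*(c) If $n$ is a contender of rank $k$ and $j<k$, then*
$$\min\{u_{(j+1)}-u_{(j)},\ell\}\le\rho^{K_u(u_n+\ell)-j}/(1-\rho).$$

*Proof.* Part (a) follows from (1). The difference in (b) equals
$$\int_0^v\big[\rho^{K_u(u_{(j)}+z)-1}-\rho^{K_u(u_{(j+1)}+z)-1}\big]dz .$$
The integrand is nonnegative, and is at least $\rho^{j-1}-\rho^j$ for $z<u_{(j+1)}-u_{(j)}$. For (c), we have
$$g_{(1)}(u,\ell)-g_n(u,\ell)\le g_n(u,1)-g_n(u,\ell)\le\rho^{K_u(u_n+\ell)-1}.$$
Write the left side as a sum over consecutive ranks and apply (b). ∎

**Fact 1.** *Let $\nu$ be a law on $[\ell,1]$ with mean $\mu$. Put $p=\nu*\varphi$ and $h=\sum_{k\ge1}p^{*k}$. Then $h(x)\to1/\mu$ as $x\to\infty$. Moreover, for each $\varepsilon>0$ there is $x_\varepsilon$, independent of $\nu$, such that $h\le1/\mu+\varepsilon$ on $[x_\varepsilon,\infty)$.*

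*Proof.* The limit is the renewal density theorem for directly Riemann integrable densities (Feller, 1971, Section XI.3). It applies because $p$ is continuous with compact support.

For $x>2$, the value $h(x)$ is an average of $h$ over $[x-2,x-s]$. Hence $\sup_{[x,\infty)}h=\max_{[x,x+2]}h$ for $x\ge0$. This maximum involves finitely many convolutions of a Lipschitz density, so it is weakly continuous in $\nu$. It decreases to $1/\mu$, and the laws on $[\ell,1]$ form a compact set. Dini's theorem gives uniformity. ∎

Call a round a *$\delta$-collision* if the served agent's new total is within $\delta$ of another agent's total. Under any policy, the new total has conditional density at most $B$, so
$$\mathbb P(\text{round }t\text{ is a }\delta\text{-collision}\mid\mathcal F_t)\le2NB\delta. \tag{3}$$

## Appendix B: Regret Analysis

### B.1 Lemmas for the Upper Bounds

Here the policy is OFD-Cap. It always serves a contender, because the poorest agent is eligible and all estimates lie in $[\ell,1]$.

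Fix $\gamma>0$, taking $\gamma=1$ for Theorem 1. Put $c_0=5+2/\ell$ and $\lambda=1+c_0\varepsilon-(1-\rho)s$. We choose constants in the following order.

1. Choose $\varepsilon\in(0,1)$ with $e^\varepsilon\lambda<1$ and $e^\varepsilon(q+c_0\varepsilon)<q+\gamma/2$.
2. Choose an integer $A$ with $As\ge\max\{12,\ x_{\varepsilon/4}+10\}$, and put $H=AN$.
3. Choose $\zeta\in(0,1)$ as in the proof of Lemma 3.
4. Choose $\beta>0$ sufficiently small, and then $N_0$ sufficiently large.

Put $M=\lfloor\beta N\rfloor$ and $\delta=\rho^M/(1-\rho)$, so that $\delta<\ell$ for $N\ge N_0$.

In any $H$ consecutive rounds, the average total rises by between $As$ and $2A$. The spread is at most $4$, so each total rises by between $As-8$ and $2A+8$. In particular, every agent is served at least twice.

Fix $t>2H$. Let $J$ be the number of contested rounds in the *window* $t-H,\ldots,t-1$. Let $\mathcal G_t$ be the event that fewer than $M/2$ of the rounds $t-2H,\ldots,t-1$ are $\delta$-collisions. By (3),
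$$\mathbb P(\mathcal G_t^c\mid\mathcal F_{t-2H})\le(4HNB\delta)^{\lceil M/2\rceil}\le e^{-cN^2}. \tag{4}$$

**Lemma 2.** *On $\mathcal G_t$, we have $J\le C_AM$, where $C_A=3\lceil(2A+8)/s\rceil+5$. Also, every contender at $U_t$ is eligible and has rank at most $2M$.*

*Proof.* All totals in $U_{t-H},\ldots,U_t$ were created in round $t-2H$ or later. Among the totals created since then, *mark* those created by a collision. If two of these totals coexist within distance $\delta$, the later one is marked.

Suppose one of the states $U_{t-H},\ldots,U_t$ has a contender of rank above $2M$. By Lemma 1(c), its lowest $M$ gaps are all at most $\delta$. Each gap has a marked endpoint, so at least $M/2$ totals are marked. This contradicts $\mathcal G_t$.

Now consider a contested round in the window, with state $u$ and served agent $n$.

*Rounds with $K_u(u_n+\ell)>3M$.* Here $u_n$ is within $\delta$ of another total. If $n$ has rank $k\ge2$, this follows from Lemma 1(c) with $j=k-1<2M$. If $n$ is poorest, apply Lemma 1(c) to another contender with $j=1$. Thus $u_n$ is marked, or a marked total was later created within $\delta$ of it. Coexisting unmarked totals are more than $\delta$ apart, so each marked total accounts for at most two unmarked ones. A total is replaced when its agent is served. Hence there are at most $3M/2$ such rounds.

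*Rounds with $K_u(u_n+\ell)\le3M$.* All totals in the window lie in an interval of length $2A+8$. Cover it by $\lceil(2A+8)/s\rceil+1$ intervals $[x,x+s)$. At the first such round with $u_n\in[x,x+s)$, at most $3M$ agents are below $x+s$. Each can be served at most once from $[x,x+s)$. Each interval therefore accounts for at most $3M$ rounds, which gives the bound on $J$.

Finally, an agent served in a forced round lands at most $2$ above the minimum, and the minimum never decreases. An agent ineligible in round $t$ was therefore last served in a contested round of the window. There are at most $C_AM$ such agents, and they are the richest. For small $\beta$ their ranks exceed $2M$, so they are not contenders. ∎

Let $Y_n$ be the observed utility of agent $n$ for a fresh item, with density $p_n$ and mean $\mu_n$. Define
$$Z_t=U_t-\varepsilon\lfloor\min U_t/\varepsilon\rfloor\mathbf 1\in[0,5]^N,\qquad \pi_n(z)=\Big(\frac{\mathbb P(Y_n\ge z-\varepsilon)}{\mu_n}+\varepsilon\Big)\mathbb 1_{[0,5]}(z).$$
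Gains are the same at $Z_t$ as at $U_t$.

**Lemma 3.** *Given $\mathcal F_{t-2H}$, the vector $Z_t$ has density at most $C_N$. Its law restricted to $\mathcal G_t$ has density at most $Ce^{\varepsilon N}\prod_n\pi_n(z_n)$.*

*Proof.* It suffices to condition on $\mathcal F_{t-H}$. For each agent, fix a finite word in the letters "forced" and "contested". Let $E$ be the event that these words list the types of the agents' services in the window. Attach the density $p_n$ to each forced letter of agent $n$, and the function $\kappa=B\,\mathbb 1_{[s,2]}$ to each contested letter.

We claim that the joint law of the observed utilities, restricted to $E$, has density at most the product of the attached functions. To see this, take a bounded function $F\ge0$ of these utilities. After each round, substitute the utilities already observed into $F$ and integrate the others against their attached functions. Set the result to zero once the services depart from the words.

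This process is a supermartingale. In a forced round, the served agent $n$ is determined before the item arrives, so its utility has density $p_n$. In a contested round, the utility has density at most $\kappa$ given the item and the served agent. The final value equals $F$ on $E$, which proves the claim.

If the last service of $n$ was forced, it started from a total at most $\min U_t$. Its last utility is then at least $U_{t,n}-\min U_t$. Weight each contested letter by $\zeta$ and sum over all words of length at least two. This shows that the measure $\mathbb E[\zeta^J\mathbb 1\{U_t\in du\}\mid\mathcal F_{t-H}]$ has density at most
$$\prod_n\int\tilde h_n(u_n-U_{t-H,n}-y)\Big[p_n(y)\mathbb 1\{y\ge u_n-\min u\}+\zeta\kappa(y)\Big]dy,$$
where $\tilde h_n=\sum_{k\ge1}(p_n+\zeta\kappa)^{*k}$.

On the support of $U_t$, the argument of $\tilde h_n$ lies in $[As-10,2A+8]$. Only terms with $k\le(2A+8)/s$ contribute there, and
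$$\|(p_n+\zeta\kappa)^{*k}-p_n^{*k}\|_\infty\le k\zeta B(1+2\zeta B)^{k-1}.$$
By Fact 1, we can choose $\zeta$, independently of $N$ and the instance, so that $\tilde h_n\le1/\mu_n+\varepsilon/2$ on this interval and $2\zeta B(1/\ell+1)\le\varepsilon/2$. The $n$th factor is then at most $\mathbb P(Y_n\ge u_n-\min u)/\mu_n+\varepsilon\le\pi_n(z_n)$.

The integer $\lfloor\min U_t/\varepsilon\rfloor$ has at most $C$ possible values. So the weighted law of $Z_t$ has density at most $C\prod_n\pi_n(z_n)$. To remove the weight, use $J\le H$ in general. On $\mathcal G_t$, use $\zeta^{-J}\le\zeta^{-C_AM}\le e^{\varepsilon N}$, which holds for small $\beta$. ∎

We will use $\pi_n\le1/\ell+1$ and the three bounds
$$\int\pi_n\le1+c_0\varepsilon,\qquad \int\rho^{\mathbb 1\{z\le\ell\}}\pi_n(z)\,dz\le\lambda,\qquad \int_{b-\varepsilon}^\infty\pi_n\le q+c_0\varepsilon. \tag{5}$$
The first follows by integrating the tail of $Y_n$. The second also uses $\pi_n\ge1$ on $[0,s]$. For the third, $\xi<b$ gives $(v+\xi-b)^+\le v(1+\xi-b)^+$ for $v\in[\ell,1]$, so $\mathbb E(Y_n-b)^+\le q\mu_n$.

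Since $W(z)\le\rho^{-1}\prod_n\rho^{\mathbb 1\{z_n\le\ell\}}$ on $[0,5]^N$, Lemma 3 and (5) give
$$\mathbb E[W(U_t)\mathbb 1_{\mathcal G_t}\mid\mathcal F_{t-2H}]\le e^{-cN}. \tag{6}$$

**Lemma 4.** *Fix $v,\hat v\in[\ell,1]^N$ and put $\Delta=\|v-\hat v\|_\infty$. Let $r(u)$ be the regret of Step 3 at state $u$, with true utilities $v$ and estimates $\hat v$. Then*
$$\mathbb E[r(U_t)\mid\mathcal F_{t-2H}]\le\begin{cases}C_N\Delta^2,&\rho\le\ell,\\ e^{-cN}\Delta^2+(q+\gamma/2)^N\Delta+e^{-cN^2},&\rho>\ell.\end{cases}$$

*Proof.* Work at $z=Z_t$, whose entries are almost surely distinct. Let $n$ be the served agent and $n^\star$ the poorest optimal agent.

Suppose first that $\rho\le\ell$. Any agent above $z_{(1)}+\ell$ has gain at most $\rho W\le\ell W\le g_{(1)}(z,\ell)$, so $n^\star$ is eligible. In this case put $k_0=N$.

If $\rho>\ell$, discard $\mathcal G_t^c$ at cost $e^{-cN^2}$ by (4), and put $k_0=2M$. Both agents are contenders, so Lemma 2 applies to them.

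In either case, $n$ and $n^\star$ are eligible and have rank at most $k_0$. Lemma 1(a) then gives $r\le2W\Delta$. Suppose $r>0$, and write $\{n,n^\star\}=\{i,j\}$ with $z_i<z_j$. Then
$$|g_i(z,v_i)-g_j(z,v_j)|\le2\Delta. \tag{7}$$

*Case 1: some total lies in $(z_i,z_i+v_i)$.* Vary $z_i$ below $z_j$, with the other coordinates fixed. The gain $g_j$ is constant. The gain $g_i$ is Lipschitz and nonincreasing, with derivative $\rho^{K'(z_i+v_i)}-\rho^{K'(z_i)}$ almost everywhere, where $K'$ counts only the other agents. In the present case, this derivative is at most $-(1-\rho)\rho^{k_0}$. So the values of $z_i$ satisfying both Case 1 and (7) have measure at most $4\Delta/((1-\rho)\rho^{k_0})$.

*Case 2: no total lies in $(z_i,z_i+v_i)$, but some total lies in $(z_j,z_j+v_j)$.* Vary $z_j$ over $[z_i+v_i,\infty)$. Now $g_i$ is constant, and the same argument bounds the measure of the possible values of $z_j$.

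Sum these two cases over $i,j$. If $\rho\le\ell$, the first density bound of Lemma 3 shows that they contribute at most $C_N\Delta^2$. If $\rho>\ell$, use the second density bound and the product bound on $W$, and integrate the varied coordinate first. By (5), the contribution is at most
$$CN^2e^{\varepsilon N}\rho^{-2M}\lambda^{N-1}\Delta^2\le e^{-cN}\Delta^2$$
for small $\beta$.

*Case 3: neither interval contains a total.* Let $k_i<k_j$ be the two ranks. Agent $j$ strictly beats $i$ under $v$ if $j=n^\star$. It does so under $\hat v$ if $j=n$, by the tie-breaking rule. Hence
$$\rho^{k_j-1}\max\{v_j,\hat v_j\}>g_i(z,\ell)=\rho^{k_i-1}\ell,$$
and so $\max\{v_j,\hat v_j\}>\ell/\rho$. This is impossible if $\rho\le\ell$.

Let $\rho>\ell$. If $\Delta>\varepsilon$, then $r\le2W\Delta^2/\varepsilon$, and (6) bounds the contribution. If $\Delta\le\varepsilon$, every agent richer than $j$ has a coordinate of at least $z_i+v_i+v_j\ge b-\varepsilon$. There are at least $N-2M$ such agents. By Lemma 3 and (5), the contribution is at most
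$$2\Delta\cdot Ce^{\varepsilon N}\binom N{2M}(1+c_0\varepsilon)^{2M}(q+c_0\varepsilon)^{N-2M}\le(q+\gamma/2)^N\Delta$$
for small $\beta$ and large $N$. ∎

**Lemma 5.** *The error $\Delta_t=\|v_t-\hat v_t\|_\infty$ satisfies $\mathbb E\Delta_t^2\le72NHd/t$.*

*Proof.* By Lemma 1(c), a contested state has $W>N^{-4}$ or $u_{(2)}-u_{(1)}\le N^{-4}/(1-\rho)$. The latter requires a collision at that distance within the last $H$ rounds. Thus (3), (4), and (6) give
$$\mathbb P(\text{round }t\text{ is contested}\mid\mathcal F_{t-2H})\le e^{-cN^2}+N^4e^{-cN}+CN^{-2}\le\frac1{2H}.$$

Split time into blocks of $3H$ rounds. Given the earlier blocks, the last $H$ rounds of a block are all forced with probability at least $1/2$. Every agent then obtains a forced sample. For $k=\lfloor t/(24H)\rfloor\ge1$, at least $6k$ blocks end before round $t-2H$. By Hoeffding's inequality, an agent lacks its $k$ samples with probability at most $e^{-4k/3}\le1/(k+1)$.

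An agent's successive forced samples are i.i.d., because the decision to take one is made before the item arrives. Consider its first $k$ samples and an independent feature vector $x$ with the same law. Put $V=xx^\top+\sum_ix_ix_i^\top$ and $a=x^\top V^\dagger x\in[0,1]$. Given the features, the unprojected prediction has mean $(1-a)x^\top\theta^\star$ and variance at most $a$. Its mean squared error is therefore at most $2a$. By exchangeability,
$$\mathbb Ea=\frac{\mathbb E\operatorname{rank}V}{k+1}\le\frac d{k+1}.$$

Projection does not increase the error, and $m_t$ is independent of $\mathcal F_t$. Each agent's mean squared error is thus at most $(2d+1)/(k+1)\le72Hd/t$, a bound that is trivial for $k=0$. Sum over the agents. ∎

### B.2 Lemmas for the Lower Bounds

The policy is now arbitrary, and the symbols $\varepsilon$ and $\delta$ are chosen afresh.

**Instances.** Let $D=d-1$, let $e_0,\ldots,e_D$ be the standard basis, and let $\theta^\star=(1,\theta_1,\ldots,\theta_D)$.

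- With probability $1-\eta$, the item is *plain*. Every agent has feature $e_0$ and mean utility $1$.
- For each $1\le j\le D$, with probability $\eta/D$, the item is a *test of type $j$*. Agent 1 has feature $a_1e_0$, agent 2 has feature $a_2e_0+e_j$, and the others have feature $\ell e_0$.

The numbers $a_1,a_2$ are specified in each application.

**Parameters.** Fix $\varepsilon\in(0,1)$ and write $\bar F(z)=\mathbb P(1+\xi\ge z)$. By Fact 1, choose $C_0\ge2$ so that the renewal density $h$ of $1+\xi$ is at least $1-\varepsilon/2$ on $[C_0-2,\infty)$. Put
$$M_0=\lceil(6N+C_0)/s\rceil+1,\qquad Q=NM_0+1,\qquad \eta=c_1N^{-4},\qquad \delta=c_1N^{-5},$$
where $c_1\le\varepsilon$ is a sufficiently small constant. Thus $Q=\Theta(N^2)$ and $\eta Q\le1/2$. A state is *tidy* if its spread is at most $6N$ and its totals are pairwise more than $\delta$ apart.

From a tidy state $u$, define the *reference run* as follows. Draw an independent list of noise values for each agent. Give plain items to the poorest agent until all totals exceed $L=\max u+C_0$. This takes fewer than $Q$ rounds and ends at a state $L\mathbf 1+z$.

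**Lemma 6.** *There is an event $\mathcal E$, determined by the lists, on which the two smallest totals differ by at least $\delta$ in every round of the reference run. The law of $z$ restricted to $\mathcal E$ has density at least $\prod_n(\bar F(z_n)-\varepsilon)^+$ on $[\delta,2]^N$.*

*Proof.* The successive totals $S_0,S_1,\ldots$ of agent $n$ form a random walk, independent across agents, and $z_n$ is its overshoot over $L$. The density of $z_n$ at $x>0$ is
$$\sum_{k<M_0}\mathbb E\big[\mathbb 1\{S_k\le L\}\varphi(L+x-S_k-1)\big]=\int_{y\ge x}h(L+x-y-u_n)\varphi(y-1)\,dy\ge\bar F(x)-\varepsilon/2 .$$

Let $\mathcal E$ require that all $z_n\ge\delta$, and that the positions at or below $L$ of different agents are more than $\delta$ apart. This gives the first claim.

Reveal the walks one at a time. Each must avoid the $\delta$-neighborhoods of at most $NM_0$ points, namely the other initial totals and the previously revealed positions at or below $L$. It fails with probability at most $2BNM_0^2\delta$. Removing the failing paths lowers each term of the sum by at most $B$ times this probability. The density thus drops by at most $2B^2NM_0^3\delta\le\varepsilon/2$. Multiply the conditional bounds. ∎

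**Lemma 7.** *Suppose $T\ge CN^4$ and*
$$\mathbb E\,\mathfrak R_T\le\eta(1-\rho)\rho^NT. \tag{8}$$
*Then the expected number of rounds $t\le T$ with $U_t$ not tidy is at most $T/(8Q)$.*

*Proof.* Call a round *wild* if the served agent is more than $1$ above the poorest, and let $w$ count the wild rounds. By Lemma 1(b), a wild round with a plain item costs at least $(1-\rho)\rho^N$. Hence $\mathbb Ew\le2\eta T$.

Let $\Phi_t=\sum_n(\max U_t-U_{t,n})$. It lies between the spread and $N$ times the spread, and rises by at most $2N$ per round. If $\Phi_t>3N$ and the round is not wild, the maximum is unchanged and $\Phi_t$ falls by at least $s$. So $(\Phi_t-5N)^+$ starts at zero, rises only in wild rounds, and falls by at least $s$ in every other round with $\Phi_t>6N$. It follows that at most $(1+2N/s)w$ rounds have spread above $6N$.

Put $Q_0=\lceil13N^2/s\rceil$. Suppose $U_{t-Q_0}$ has spread at most $6N$, and none of the rounds $t-Q_0,\ldots,t-1$ is wild or a $\delta$-collision. The spread then stays at most $6N$, while the average total rises by at least $13N$. Every agent is therefore served, and $U_t$ is tidy.

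By (3), the expected number of untidy rounds is thus at most
$$Q_0+(1+2N/s+Q_0)\,2\eta T+2NB\delta Q_0T .$$
This is at most $T/(8Q)$ for small $c_1$ and large $C$. ∎

At state $z$, consider serving a given agent on a test of type $j$, and add its regrets under $\theta_j=x$ and $\theta_j=x'$. Let $\Lambda(z;x,x')$ be the minimum of this sum over the agents. Define
$$I(x,x')=\int_{[\delta,2]^N}\min\{1,\Lambda(z;x,x')\}\prod_n(\bar F(z_n)-\varepsilon)^+\,dz .$$

**Lemma 8.** *There is $c_2>0$ with the following property. Let $\theta_1,\ldots,\theta_D$ be i.i.d. from a law preserved by an involution $x\mapsto x'$ with $|x-x'|\le c_2\sqrt{d/T}$ and $I(x,x')\ge I_0$. Suppose $T\ge CN^4$ and (8) holds for every $\theta$ in the support. Then the expected regret in rounds $(T/2,T]$, averaged over $\theta$, is at least $cN^{-11}TI_0$.*

*Proof.* Choose at least $T/(4Q)$ disjoint blocks of $Q$ consecutive rounds in $(T/2,T]$. Within a block, let $X_j$ be the regret on tests of type $j$ plus $1/D$ times the regret on plain items. The block's regret is $\sum_jX_j$. Let $\theta'$ be obtained from $\theta$ by applying the involution to coordinate $j$.

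*One block.* Condition on a history whose state at the start of the block is tidy. Generate the block's noise from the lists, and fix lists in $\mathcal E$. Let $k<Q$ be the length of the reference run. With probability at least $1/2$, the first $k$ items are plain, and the policy then acts identically under $\theta$ and $\theta'$ in those rounds. There are two possibilities.

- The policy departs from the reference run. By Lemma 1(b), its first departure costs at least $(1-\rho)\delta$, so $X_j\ge(1-\rho)\delta/D$.
- The policy reaches $L\mathbf 1+z$. With probability $\eta/D$, the next item is a test of type $j$. Its regrets under $\theta$ and $\theta'$ then sum to at least $\Lambda(z;\theta_j,\theta_j')$.

Integrating by Lemma 6 gives
$$\mathbb E_\theta[X_j\mid\text{history}]+\mathbb E_{\theta'}[X_j\mid\text{history}]\ge\frac{\eta(1-\rho)\delta}{2D}I_0. \tag{9}$$

*Comparing the histories.* The two instances differ only on tests of type $j$. Since $\sqrt\varphi$ is Lipschitz with bounded support, the Hellinger affinity of one round, given any history, is at least $1-C|\theta_j-\theta'_j|^2/D$. By induction, the affinity of the histories up to any block is at least $1-CT|\theta_j-\theta_j'|^2/D$. For small $c_2$, their total variation distance is at most $1/4$.

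Integrating (9) against the minimum of the two history laws gives
$$\mathbb E_\theta X_j+\mathbb E_{\theta'}X_j\ge\frac{\eta(1-\rho)\delta}{2D}I_0\Big(\mathbb P_\theta(\text{the block starts tidy})-\frac14\Big).$$
By Lemma 7, the last factor sums over the blocks to at least $T/(16Q)$. Sum over $j$ and average over $\theta$, which has the same law as $\theta'$. The claim follows because $\eta\delta/Q\ge cN^{-11}$. ∎

In all applications we take $\varepsilon\le\bar F(1)/2$. Then $\bar F-\varepsilon\ge\bar F(1)/2>0$ on $[0,1]$.

### B.3 Proof of Theorem 1

**Upper bound for $\rho\le\ell$.** The vectors $v_t$ and $\hat v_t$ are determined by $\mathcal F_{t-2H}$ and $m_t$, and $m_t$ is independent of $\mathcal F_t$. We may therefore apply Lemma 4 conditionally. With Lemma 5, this gives
$$\mathbb E\,\mathfrak R_T\le2H+C_N\sum_{t\le T}d/t\le C_N\,d\log T .$$

**Lower bound for $\rho\le\ell$.** Put $x_0=\varepsilon(1-\rho)/\rho$, $a_1=\ell$, and $a_2=\ell+x_0$. Take $\varepsilon$ with $2\varepsilon<\ell$ and $\ell+2x_0+5\varepsilon<1$. Let each $\theta_j$ be uniform on $[-x_0/\sqrt d,\ x_0/\sqrt d]$. Consider the states with
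$$z_1\in(\varepsilon,2\varepsilon),\qquad 0<z_2-z_1<2\varepsilon,\qquad z_n\in(1-\varepsilon,1)\quad(n\ge3).$$
On a test of type $j$, formula (1) gives
$$g_1=\rho\ell+(1-\rho)(z_2-z_1),\qquad g_2=\rho(\ell+x_0+\theta_j),\qquad g_n\le\rho^2\ell\le g_1\quad(n\ge3).$$
Thus $g_2-g_1=\rho(\theta_j-\vartheta)$, where $\vartheta=(1-\rho)(z_2-z_1)/\rho-x_0$ ranges over $(-x_0,x_0)$. If $\vartheta$ lies in the middle third between $x$ and $x'$, then $\Lambda\ge\rho|x-x'|/3$. Hence $I(x,x')\ge c_N|x-x'|^2$.

If the expected regret exceeds $\eta(1-\rho)\rho^N\sqrt T$ for some $\theta$, we are done, since $\sqrt T\ge dT^{1/4}$. Otherwise, (8) holds at every horizon $T'\in[\sqrt T,T]$.

Let $T'$ be a power of two in this range. Since $T\ge C_Nd^4$, we can cut the prior interval into an even number of equal pieces, with length between $\frac12c_2\sqrt{d/T'}$ and $c_2\sqrt{d/T'}$. Swapping adjacent pieces in pairs is a measure-preserving involution. Lemma 8 gives average regret at least $c_Nd$ in rounds $(T'/2,T']$. The prior does not depend on $T'$, so these $\Omega(\log T)$ contributions add.

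**Lower bound for $\rho>\ell$.** Put $a_1=(\ell+\rho)/2$ and $a_2=a_1/\rho\in(\ell,1)$. Let each $\theta_j$ be uniform on $\{\pm\Delta\}$, where
$$\Delta=\min\{\varepsilon,c_2/2\}\sqrt{d/T}\le\varepsilon/\sqrt d. \tag{10}$$
Consider the states with
$$z_1\in(2\varepsilon,3\varepsilon),\qquad z_2\in(1-\varepsilon,1),\qquad z_n\in(\varepsilon,2\varepsilon)\quad(n\ge3).$$
For $\varepsilon$ small enough in terms of $N$, all mean utilities lie in $[\ell,1]$, and on a test item
$$g_1=\rho^{N-2}a_1,\qquad g_2=g_1\pm\rho^{N-1}\Delta,\qquad g_n\le2\varepsilon+\rho^{N-2}\ell\le g_1\quad(n\ge3).$$
Hence $I(\Delta,-\Delta)\ge c_N\Delta$. Either (8) fails for some $\theta$ and the regret is at least $c_NT$, or Lemma 8 gives regret at least $c_NT\Delta$. Both are at least $c_N\sqrt{dT}$. ∎

### B.4 Proof of Theorem 2

**Upper bounds.** Suppose every item is given to agent 1. The other $N-1$ totals stay at zero, so by (1) every gain is at most $\rho^{N-2}$. The regret is then at most $\rho^{N-2}T$.

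For OFD-Cap, apply Lemma 4 conditionally as in Appendix B.3. Lemma 5 and Jensen's inequality give
$$\mathbb E\,\mathfrak R_T\le2H+72NHd\,e^{-cN}(1+\log T)+2(q+\gamma/2)^N\sqrt{72NHdT}+Te^{-cN^2}.$$
For $T\le e^{cN^2}$ and large $N$, this is at most $CN+d+(q+\gamma)^N\sqrt{dT}$.

**Lower bound.** We may assume $q>0$. Put $a_1=\ell$ and $a_2=\ell/\rho$. Choose $\varepsilon$, independently of $N$, such that
$$\ell+\varepsilon\le\ell/\rho\le1-\varepsilon,\qquad \ell+3\varepsilon\le1,\qquad q-6\varepsilon\ge qe^{-\gamma/2}.$$
Let each $\theta_j$ be uniform on $\{\pm\Delta\}$, with $\Delta$ as in (10). Consider the states with
$$z_1\in(\varepsilon,2\varepsilon),\qquad z_2\in(\ell+2\varepsilon,\ell+3\varepsilon),\qquad z_n\in(b+4\varepsilon,2)\quad(n\ge3).$$
On a test item, neither agent 1 nor agent 2 overtakes anybody. Therefore $g_1=\ell$, $g_2=\ell\pm\rho\Delta$, and $g_n\le\rho^2\ell$ for $n\ge3$. This gives $\Lambda\ge\rho\Delta$.

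Since $\int_b^2\bar F=q$ and $\bar F\le1$, we have $\int_{b+4\varepsilon}^2(\bar F-\varepsilon)^+\ge q-6\varepsilon$. Hence
$$I(\Delta,-\Delta)\ge c\,\Delta\,(q-6\varepsilon)^{N-2}.$$
Either (8) fails for some $\theta$, or Lemma 8 applies. Consequently,
$$\mathfrak R_T^*\ge\min\Big\{cN^{-4}\rho^NT,\ \ cN^{-11}e^{-\gamma N/2}q^N\sqrt{dT}\Big\},$$
which gives the stated bound for large $N$. ∎

## Appendix C: Frequently Asked Questions

**Question 1.** Do the additional assumptions weaken the lower bounds?

**Answer.** No. The hard instances belong to the model of Verma et al., so the lower bounds hold there too. The upper bounds do use i.i.d. items, positive utilities, and smooth noise. We do not claim them for general sub-Gaussian noise.

**Question 2.** Do the results require many copies of each item?

**Answer.** No. The upper bounds allow distributions under which no item ever repeats. In the lower bounds, items of the same type need only share their features.

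**Question 3.** Does small fair regret certify a fair allocation?

**Answer.** Not by itself. Giving every item to one agent has fair regret at most $1$ for all $T\le\rho^{-(N-2)}$. The bounded spread of OFD-Cap is a separate guarantee, which holds in every round.
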